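# A Short Proof of the Cubic Bound for the Maximin Linear Programming Knapsack Problem With Extended GUB Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Won showed that the maximin linear programming knapsack problem with positive data and extended generalized upper bound (GUB) constraints can be solved in $O(n^3)$ arithmetic operations, where $n$ is the number of variables. We give a short, self-contained proof by means of a different algorithm. It keeps one list for each class and one upper bound on the optimal value, and it swaps adjacent items until the bound is attained. The proof uses no simplex bases, parametric value functions or nondegeneracy assumptions. With heaps, the same algorithm needs $O(n^2\log n)$ operations and $O(n)$ storage.

Keywords: Maximin Problem, LP Knapsack Problem, Cardinality Constraint, Adjacent Exchange, Computational Complexity

## 1. Introduction

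Let $n$ items be divided into nonempty classes $N_i=\{1,\dots,n_i\}$, $i\in M=\{1,\dots,m\}$. Class $i$ has a benefit vector $c_i=(c_{ij})$ and a cost vector $a_i=(a_{ij})$. The subject of this paper is the problem

$$
\begin{aligned}
\text{(P)}\quad \text{maximize}\quad & \min_{i\in M} c_ix_i\\
\text{subject to}\quad & \sum_{i\in M}a_ix_i\le b,\\
& x_i\in X_i=\Big\{y\in[0,1]^{N_i}:\sum_{j\in N_i}y_j\le k_i\Big\},\quad i\in M,
\end{aligned}
$$

where products of vectors are inner products. Throughout, the $k_i$ are positive integers, and $c_{ij}$, $a_{ij}$ and $b$ are positive numbers, not necessarily integers. Running time counts arithmetic operations and comparisons.

Won [10] introduced (P), with integer data, as the linear programming (LP) relaxation of a budgeting model. In that model each department may carry out a limited number of projects, and the worst-off department is to be served as well as possible. The main result of [10], its Theorem 3, is that an optimal solution can be computed in $O(n^3)$ time. The proof has two stages. A parametric analysis of simplex bases first gives the best benefit of each class as a piecewise linear function of its budget. These $m$ functions are then traversed together to divide the budget. The second stage is a knapsack sharing problem in the sense of Brown [3]. Other methods can be substituted in either stage, but one must still construct the functions and then solve the sharing problem.

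Two ideas used below come from earlier work. The first is to keep linear functions sorted by swapping neighbours as a parameter moves. This is the sweep of Bentley and Ottmann [2], also familiar from kinetic data structures [1]. In assortment optimization, Rusmevichientong, Shen and Shmoys [9] use the crossings of such functions to list the best sets of at most $k$ items; Gallego and Topaloglu [5] and Xie [11] treat several classes. The second idea is to tighten a bound on a maximin value until it is feasible. Brown [4] does this for the linear sharing problem, and Klein, Luss and Rothblum [6] develop general relaxation schemes of this kind.

Our contribution is a combination of these ideas that dispenses with both stages of the earlier proof. The stopping test is one comparison for each class, and a failed test is answered by one swap. A single inequality shows that the bound is valid, and its equality case gives the optimal solution. The swaps are counted as in bubble sort.

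Section 2 describes the swap within one class. Section 3 gives the algorithm, proves the $O(n^3)$ bound, and then improves it to $O(n^2\log n)$. Section 4 solves the example of [10].

## 2. One Class With a Cardinality Constraint

Fix a class $i$, and add a dummy item $0$ with $c_{i0}=a_{i0}=0$, as in [10]. A *list* $L_i$ is an ordering of $N_i\cup\{0\}$. Its *head* is the longest initial segment that has at most $k_i$ items and does not contain $0$. We identify the head with its incidence vector, which lies in $X_i$.

We need the usual greedy rule: *if weights $w_j$, with $w_0=0$, are nonincreasing along the list, then the head $H$ maximizes $\sum_j w_jy_j$ over $y\in X_i$.* To verify it, let $\mu$ be the weight of the first item after $H$. Then $\mu\ge w_0=0$, and either $|H|=k_i$ or $\mu=0$. Hence

$$
\sum_{j\in N_i}w_jy_j\le \mu k_i+\sum_{j\in N_i}(w_j-\mu)y_j\le \mu k_i+\sum_{j\in H}(w_j-\mu)=\sum_{j\in H}w_j .
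$$

Call the list *sorted at $t$* if the weights $tc_{ij}-a_{ij}$ are nonincreasing along it, that is, if

$$
t(c_{ip}-c_{iq})\ge a_{ip}-a_{iq}\quad\text{whenever $p$ immediately precedes $q$.}\tag{1}
$$

Such a pair of neighbours $(p,q)$ is a *descent* if $c_{ip}>c_{iq}$. The following procedure lowers $t$ as far as (1) permits and swaps a pair that blocks it.

**Exchange$(i)$**

Step 1. Choose any descent $(p,q)$ of $L_i$ that maximizes $(a_{ip}-a_{iq})/(c_{ip}-c_{iq})$. Let $t_i$ be this ratio.

Step 2. Swap $p$ and $q$. Let $u_i$ and $v_i$ be the heads before and after the swap, and set $h_i\leftarrow t_ic_iv_i-a_iv_i$.

**Theorem 1.** Suppose that $L_i$ is sorted at some number $s$ and has a nonempty head. Then Exchange$(i)$ can be executed, $t_i>0$, and the new list is sorted at $t_i$. Moreover,

$$
t_ic_iy-a_iy\le h_i\quad\text{for all }y\in X_i,\tag{2}
$$

with equality on the segment joining $u_i$ and $v_i$.

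**Proof.** The first item $j$ of the list has $c_{ij}>0$ and precedes item $0$, so there is a descent. The inequalities (1) for the descents together say that $t\ge t_i$. Thus they hold at $t_i$, and $s\ge t_i$. The other inequalities (1) have $c_{ip}-c_{iq}\le0$, so they remain true when $t$ is lowered from $s$ to $t_i$. The old list is therefore sorted at $t_i$. Comparing item $j$ with item $0$ gives $t_ic_{ij}-a_{ij}\ge0$, so $t_i>0$.

The swapped items have equal weights at $t_i$, so the new list is also sorted at $t_i$. By the greedy rule, both $u_i$ and $v_i$ maximize the linear function on the left of (2). ■

## 3. The Solution Algorithm

Let $(y_i)$ be any feasible solution of (P), with objective value $\zeta$. Since $t_i>0$ and $c_iy_i\ge\zeta$, summing (2) over the classes gives

$$
\zeta\sum_{i\in M}t_i\le\sum_{i\in M}t_ic_iy_i\le b+\sum_{i\in M}h_i .\tag{3}
$$

This is an upper bound on $\zeta$. The algorithm records the best bound $z$ found so far, and performs an exchange in any class whose head has benefit greater than $z$.

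**Solution Algorithm**

Step 0. Order each list $L_i$ by nonincreasing $c_{ij}$, breaking ties by nondecreasing $a_{ij}$. Let $z$ be the smallest of the benefits of the $m$ heads. Then execute Exchange$(i)$ once for every $i\in M$.

Step 1. Set
$$z\leftarrow\min\Big\{z,\ \frac{b+\sum_{i\in M}h_i}{\sum_{i\in M}t_i}\Big\}.$$

Step 2. If $c_iv_i>z$ for some $i$, execute Exchange$(i)$ for any one such $i$ and return to Step 1.

Step 3. For each $i$, output a point $x_i$ on the segment joining $u_i$ and $v_i$ such that $c_ix_i=z$.

**Theorem 2.** The algorithm finds an optimal solution of (P) in $O(n^3)$ time.

**Proof.** *The number $z$ is always an upper bound.* Each initial list is sorted at all sufficiently large $s$. Its head is nonempty and, by the greedy rule with $w_j=c_{ij}$, has the largest benefit in $X_i$. So the initial $z$ is at least the value of every feasible solution, and Theorem 1 applies to the exchanges in Step 0. By (3), Step 1 keeps $z$ an upper bound. In particular $z\ge0$, since the zero solution is feasible. A class chosen in Step 2 thus has a nonempty head, and its list is sorted at the current $t_i$. By induction, Theorem 1 applies to every exchange.

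*The algorithm stops in $O(n^3)$ time.* Count the pairs $(p,q)$, adjacent or not, for which $p$ precedes $q$ in some list $L_i$ and $c_{ip}>c_{iq}$. Initially there are at most $\sum_i n_i(n_i+1)/2\le n^2$ such pairs, and every exchange reduces their number by one. Each pass through Steps 1 and 2 takes $O(n)$ time by direct scanning. Steps 0 and 3 take $O(n\log n)$ time.

*The final bound is attained.* Whenever Exchange$(i)$ is executed, the old head satisfies $c_iu_i\ge z$. Since $z$ never increases, at termination we have
$$c_iv_i\le z\le c_iu_i,\qquad i\in M.$$
Hence the points $x_i\in X_i$ of Step 3 exist and are found by linear interpolation. By the equality case of (2) and the last execution of Step 1,

$$
\sum_{i\in M}a_ix_i=z\sum_{i\in M}t_i-\sum_{i\in M}h_i\le b .
$$

So $(x_i)$ is feasible, and its value equals the upper bound $z$. ■

This completes the proof of Won's result. Equal ratios, repeated items, bounds $k_i\ge n_i$ and budgets too large to be spent are all covered without separate cases. Standard data structures now give a better bound for the same algorithm.

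**Theorem 3.** The algorithm can be implemented in $O(n^2\log n)$ time and $O(n)$ storage.

**Proof.** Store each list in an array, together with the positions of item $0$ and of the last swap. Keep its descents in an addressable max-heap keyed by their ratios, and keep the classes in a max-heap keyed by $c_iv_i$. Maintain the numbers $c_iv_i$, $a_iv_i$, $t_i$, $h_i$ and the two sums in Step 1.

A swap changes at most three pairs of neighbours, and only the two swapped items can enter or leave the head. A pass through Steps 1 and 2 therefore needs a constant number of arithmetic and heap operations, which take $O(\log n)$ time. There are $O(n^2)$ passes. In Step 3, read $v_i$ from the list and recover $u_i$ by undoing the last swap. ■

## 4. Numerical Example

We use the instance of [10], which has $m=2$, $k_1=k_2=2$, $b=20$ and

$$
\begin{aligned}
c_1&=(7,5,12,11,15,17), & a_1&=(2,4,5,8,9,13),\\
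c_2&=(3,8,11,9,13,14), & a_2&=(1,2,5,6,9,12).
\end{aligned}
$$

Step 0 forms $L_1=(6,5,3,4,1,2,0)$ and $L_2=(6,5,3,4,2,1,0)$, and sets $z=\min\{32,27\}=27$. The first two rows of the table are the exchanges of Step 0. Afterwards, Step 2 always takes the eligible class of least index.

| $i$ | swap | $t_i$ | new head | $c_iv_i$ | $h_i$ | $z$ after Step 1 |
|---|---|---|---|---|---|---|
| 1 | (6,5) | 2 | {5,6} | 32 | 42 | – |
| 2 | (4,2) | 4 | {5,6} | 27 | 87 | 24.833 |
| 1 | (6,3) | 8/5 | {3,5} | 27 | 146/5 | 24.321 |
| 1 | (4,1) | 3/2 | {3,5} | 27 | 53/2 | 24.273 |
| 1 | (5,3) | 4/3 | {3,5} | 27 | 22 | 24.188 |
| 1 | (6,1) | 11/10 | {3,5} | 27 | 157/10 | 24.059 |
| 1 | (5,1) | 7/8 | {1,3} | 19 | 77/8 | 23.923 |
| 2 | (6,5) | 3 | {5,6} | 27 | 60 | 23.129 |
| 2 | (6,3) | 7/3 | {3,5} | 24 | 42 | 22.325 |
| 2 | (5,3) | 2 | {3,5} | 24 | 34 | 22.130 |
| 2 | (6,2) | 5/3 | {3,5} | 24 | 26 | 21.885 |
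| 2 | (5,2) | 7/5 | {2,3} | 19 | 98/5 | 21.637 |

Both heads now have benefit $19\le z=1969/91$. Interpolation between the last two heads of each class gives

$$
x_{11}=\tfrac{61}{91},\quad x_{13}=1,\quad x_{15}=\tfrac{30}{91},\qquad
x_{22}=\tfrac{43}{91},\quad x_{23}=1,\quad x_{25}=\tfrac{48}{91},
$$

with all other variables zero. This solution costs exactly $20$ and agrees, up to rounding, with the one in [10].

## 5. Conclusions

The $O(n^3)$ bound for (P) follows from the greedy rule, the summed inequality (3) and a count of adjacent swaps. The value functions of the classes need not be constructed, and ties in the choice of a swap or a class may be broken arbitrarily. Heaps reduce the time to $O(n^2\log n)$ with linear storage.

We do not claim that this running time is the best obtainable. Parametric search [7] and multidimensional search [8] are natural tools for lowering it, but they require considerably more machinery than the proof given here.
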